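# How Many Samples Does STyLuS* Need? Exact Many-Robot Exponents for Reachability Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how the number of iterations of the temporal logic planner STyLuS* grows with the number $N$ of robots. We consider finitely many classes of robots, fixed strongly connected transition systems with self-loops, and tasks $\Diamond\xi$ in which $\xi$ confines each robot to a set of regions. For any fixed sampling kernel, we find the exact exponential order of the size of the tree and, outside one boundary case, of the iteration at which $\xi$ is discovered. Two different entropy formulas apply, according to whether discovery occurs before or after repeated samples begin to dominate.

We then study the STyLuS* kernel on undirected graphs, which leaves a shortest path with probability $\varepsilon$. With one goal region per robot, the first feasible plan has exponent $\varepsilon+O(\varepsilon^2)$ per robot. Suppose that the bias is kept on, the goals are at least two hops away, and every deviation at the first step is suboptimal. Then the optimal plan has exponent $(e+o(1))\,\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$. Selecting nodes uniformly over occupancy histograms closes this gap and attains the best discovery exponent of any node-selection rule.

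## I. Introduction

Optimal control synthesis for a robot team under a Linear Temporal Logic (LTL) task is a search problem in a product automaton of exponential size. Kantaros and Zavlanos replaced this automaton by a random tree [1]. In STyLuS* [2] they biased the samples along shortest paths and obtained feasible plans in products with $10^{800}$ states. The approach was later extended to continuous workspaces [3].

The convergence bounds in [2] are expressed through success probabilities that depend on the current tree. If each of the $N$ robots follows the bias with probability $p$, inserting the worst-case tree size gives about $|\Omega|p^{-N}$ iterations, where $\Omega$ is the set of team states. This exceeds the size of the product. It therefore neither explains the success of the method nor says whether that success extends to optimal plans. We ask for the true number of iterations.

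In this work, we answer the question for the basic unit of the algorithm, the search for one automaton transition, in the limit $N\to\infty$ with all other data fixed. Let $h$ be the entropy per robot of the stationary law of the sampler. For about $e^{Nh}$ iterations, the tree grows like a branching process. Afterwards most samples are repetitions and the growth follows a different law. We compute the tree size in both regimes. We also compute the discovery exponent of every product-form target whose entropy margin, defined in Section III, is nonzero.

For the kernel of [2] on undirected graphs, the goal always falls in the first regime, with an exponent bounded independently of the workspace. Under the assumptions of Theorem V.3, which include a strong bias, optimal plans fall in the second regime. The ratio of the two exponents then diverges as $p\to1$. Robots that the task does not mention contribute nothing to the exponent for feasibility, but they can make near-optimality exponentially slower.

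Among analyses of planners, the closest is that of Li, Littlefield and Bekris [4]. They show that uniform node selection converges slowly in continuous spaces, where the root is selected only about $\log n$ times in $n$ iterations. In a finite product, repeated samples eventually relieve this effect, and our second regime measures when. Other work concerns the geometry of RRT trees [5] and the roadmap size needed for near-optimal multi-robot plans [6].

Mathematically, the tree is Richardson's growth model [7] on a weighted tensor product. Fill and Pemantle [8] and Martinsson [9], [10] studied this model on hypercubes and Cartesian powers, where one coordinate moves at a time and passage times stay bounded. In [10], an entropy-type condition on a conditioned walk decides whether the first-moment bound is sharp, and the limit is left undetermined when it is not. Here all coordinates move together, passage times can be linear or exponential in $N$, and we find the iteration exponent in both cases.

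We borrow the branching comparison from [8], [9], the conditioned walk from [10], and the weighted second-moment method from percolation theory [11]. Our conditions over subsets of steps parallel the threshold for small subgraphs [12] and the spread condition in [13]. The main additional tool is a converse that extracts a one-robot process from ancestries of arbitrary length. The histogram rule is an instance of cell-based node selection, as in [14].

Section II states the problem and Section III defines the exponents. Section IV proves the general results, which Section V applies to the kernel of [2]. The propositions are proved in the Appendix.

## II. Problem Formulation

Consider $N$ robots divided into finitely many classes. Class $c$ contains $w_cN$ robots, where the $w_c>0$ are fixed rationals with sum one, and $N\to\infty$ through values that make these numbers integers. A robot of class $c$ has a finite state set $Q_c$, with $|Q_c|\ge2$, and starts at $s_c$. Let $Q$ be the disjoint union of the $Q_c$, let $\Omega$ be the set of team states, and let $o\in\Omega$ be the initial team state.

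**Definition II.1 (Sampling kernel).** A sampling kernel is a block-diagonal stochastic matrix $P$ on $Q$, with one irreducible block per class and $P(x,x)>0$ for all $x$. Its positive entries are the allowed transitions. The team kernel is $K(x,y)=\prod_{i=1}^NP(x_i,y_i)$.

Write $p_{\min}$ for the smallest positive entry of $P$ and $p_{\max}<1$ for the largest. Let $\pi_c$ be the stationary law of class $c$ and $\Pi$ the corresponding product law on $\Omega$. For every $\eta>0$ there is $k_0$ such that

$$e^{-\eta}\le P^k(x,y)/\pi_c(y)\le e^{\eta}\qquad(k\ge k_0,\ x,y\in Q_c).\tag{1}$$

**Definition II.2 (Tree construction).** The tree initially contains $o$. Each iteration selects a tree node $x$ uniformly, draws $y$ from $K(x,\cdot)$, and adds $y$ if it is absent. The *ancestry* of a node is the path from $o$ in which every state is preceded by the state from which it was first drawn.

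When transitions have costs, tree edges are maintained as in [1]. A new node is attached to the predecessor in the tree that gives it the lowest cost. Then, whether or not the sample $y$ was new, every successor of $y$ in the tree that would become cheaper is reattached to $y$. These operations do not affect the node set.

**Definition II.3 (Target).** For $A\subseteq Q$, let $[A]$ be the set of team states with every robot in $A$. We call $A$ a *target* if it meets every $Q_c$ and omits some $s_c$. The first iteration that samples a state of $[A]$ is denoted by $n_A$.

"With high probability" (w.h.p.) means with probability tending to one. We write $Y\gtrsim e^{N\theta}$ if $Y\ge e^{N(\theta-\delta)}$ w.h.p. for every $\delta>0$, define $\lesssim$ similarly, and write $Y\doteq e^{N\theta}$ if both hold. Logarithms are natural, and distances between distributions are in $\ell_1$.

**Problem 1.** Given $P$ and a target $A$, find $\theta$ such that $n_A\doteq e^{N\theta}$.

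### A. Relation to STyLuS*

Let $\xi$ hold exactly on $[A]$. The usual Büchi automaton of $\Diamond\xi$ has an initial state with an unconditional self-loop and one exit, guarded by $\xi$. Until $\xi$ is sampled, all tree nodes have this automaton state. The preferred set $\mathcal D_{\min}$ of [2] is then the whole tree, so selection is uniform. STyLuS* uses one fixed symbol per automaton transition, so for a fixed bias its sampler is a fixed product kernel. Definition II.2 therefore describes the algorithm up to iteration $n_A$. It also describes the opening phase of any task whose automaton begins in this way.

We adopt two conventions. First, a *plan* is a team path from $o$ to $[A]$; we omit the further step that enters the accepting automaton state. Second, when studying optimal plans, we let Definition II.2 continue with the same kernel. Thus we do not make the optional switch to uniform sampling described in [2].

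## III. Exponents of the Tree Construction

### A. Schedules

A *profile* is a distribution $\mu$ on $Q$ with $\mu(Q_c)=w_c$ for all $c$. The profile of a team state is its normalized occupancy histogram. Write $\mu_c=\mu(\cdot\mid Q_c)$. Throughout, $H$ denotes entropy *conditional on the class*, so $H(\mu)$ is the $w$-average of the entropies of the $\mu_c$. Put

$$\pi=\sum_cw_c\pi_c,\qquad h=H(\pi),\qquad R(A)=\sum_cw_c\log\frac1{\pi_c(A)}.$$

A *flow* from a profile $\mu$ to a profile $\mu'$ is a distribution $\nu$ on allowed transitions with these marginals. Its divergence is

$$D(\nu)=\sum_{x,y}\nu(x,y)\log\frac{\nu(x,y)}{\mu(x)P(x,y)}.$$

This function is nonnegative, convex and continuous.

We use the standard type estimates [15, Ch. 11]. At most $e^{NH(\mu)}$ team states have profile $\mu$, and there are at most $(N+1)^{|Q|^2}$ empirical flows. From a given team state, one step of $K$ has a given attainable empirical flow $\nu$ with probability between $(N+1)^{-|Q|^2}e^{-ND(\nu)}$ and $e^{-ND(\nu)}$.

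**Definition III.1 (Schedule).** A schedule is a sequence of flows $\nu_1,\dots,\nu_k$, where $\nu_i$ goes from $\mu_{i-1}$ to $\mu_i$. It *ends in* $A$ if $\mu_k(A)=1$. With $D_i=D(\nu_i)$, its *cost* is $\sum_iD_i$ and its *margin* is

$$\min_{0\le j<k}\Big[H(\mu_j)-\sum_{i>j}D_i\Big].$$

Among schedules that start at $\pi$ and end in $A$, let $m(A)$ be the supremum of the margins. If $m(A)>0$, let $G(A)$ be the infimum of the costs of those with positive margin.

A positive margin says that each profile contains enough distinct team states to compensate for the improbability of the remaining steps.

The cost is the relative entropy of the Markov chain with flows $\nu_i$ with respect to the $P$-chain started from $\mu_0$. By data processing within each class, a schedule ending in $A$ satisfies

$$\sum_iD_i\ge\sum_cw_c\log\frac1{(\mu_{0,c}P^k)(A)}.\tag{2}$$

The right side equals $R(A)$ when $\mu_0=\pi$.

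### B. Trajectory Laws

When each node is selected exponentially often, the descendants of a node can exhaust its neighborhood. To account for this, we also need the dependence between nonconsecutive steps.

A *trajectory law* is the law of a random path $X=(X_0,\dots,X_k)$ along allowed transitions, with $\Pr(X_0=s_c)=w_c$. It need not be Markov. For $S\subseteq\{1,\dots,k\}$, write $X_S=((X_{i-1},X_i))_{i\in S}$, and use the same notation for team paths. Put

$$\sigma_i=\mathbb E\log\frac1{P(X_{i-1},X_i)},\qquad F_\tau(S)=\sum_{i\in S}(\tau-\sigma_i).$$

**Definition III.2 (Admissibility).** For $\tau\ge0$, we call $X$ *$\tau$-admissible* if $H(X_S)+F_\tau(S)\ge0$ for every $S$. Define

$$v_\tau(X)=\min_S\,[H(X_S,X_k)+F_\tau(S)],\qquad V(\tau)=\sup_{X\ \tau\text{-admissible}}v_\tau(X),$$

where all finite lengths are allowed. Let $\tau(A)$ be the infimum of those $\tau$ for which some $\tau$-admissible $X$ has $X_k\in A$ almost surely.

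Every trajectory law is admissible for $\tau=\log(1/p_{\min})$, so $\tau(A)$ is finite.

The consecutive pair laws of $X$ form a schedule with $D_i=\sigma_i-H(X_i\mid X_{i-1})$. Take $S=\{j+1,\dots,l\}$ and use $H(X_j,\dots,X_l)\le H(X_j)+\sum_{i\in S}H(X_i\mid X_{i-1})$. For $\tau$-admissible $X$ and $0\le j\le l\le k$, this gives

$$\sum_{j<i\le l}D_i\le H(\mu_j)+(l-j)\tau,\qquad v_\tau(X)\le H(\mu_j)+\sum_{i>j}(\tau-D_i).\tag{3}$$

### C. Construction in Continuous Time

Give each pair $(x,y)\in\Omega^2$ an independent Poisson process of *marks* with rate $K(x,y)$. A mark is *active* if $x$ is already in the tree, in which case $y$ is added. Every node emits marks at total rate one. Hence the active marks, in time order, have the law of the iterations in Definition II.2.

Let $\mathcal T_t$ be the node set and $n(t)$ the number of iterations at time $t$. Ancestries consist of marks at increasing times. The expected number of such sequences of $k$ marks in $[0,t]$, leading from $x$ to a set $\mathcal B$, is

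$$\frac{t^k}{k!}K^k(x,\mathcal B).\tag{4}$$

In particular, $\mathbb E|\mathcal T_t|\le e^t$.

## IV. Convergence Analysis

We first state four auxiliary results. We then determine the size of the tree, solve Problem 1 when $m(A)\ne0$, and compare uniform selection with other rules.

**Proposition IV.1 (Return to stationarity).**

(a) As a profile $\mu$ tends to $\pi$, there are flows from $\pi$ to $\mu$ whose divergence tends to zero.

(b) For every $\eta\in(0,1)$ there is $M$ with the following property. Every schedule of length $M$ and margin at least $-\eta$ has an index $j<M$ such that $|H(\mu_j)-h|\le\eta$ and some flow $\nu'$ from $\pi$ to $\mu_j$ has $D(\nu')\le\eta$. Consequently, $(\nu',\nu_{j+1},\dots,\nu_M)$ has margin at least $-3\eta$, and its cost exceeds the original cost by at most $\eta$.

**Proposition IV.2 (Properties of $V$).**

(a) Let $P'$ be a sampling kernel with the same support as $P$ and with stationary profile $\pi'$. If every row of $P'$ has relative entropy less than $\tau$ with respect to the corresponding row of $P$, then $V(\tau)\ge H(\pi')$.

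(b) The function $V$ is nondecreasing and continuous on $(0,\infty)$, and $V(\tau)\to h$ as $\tau\downarrow0$.

**Proposition IV.3 (Early growth).** Let $0<r<h$ and $\eta>0$. Then $n(rN)\doteq e^{Nr}$, and w.h.p. $\mathcal T_{rN}$ contains at least $e^{N(r-\eta)}$ states whose profiles are within $\eta$ of $\pi$.

**Proposition IV.4 (Second moment).** Condition on the marks up to time $t_0$, and let $u>0$. Let $\Gamma=(\Gamma_0,\dots,\Gamma_k)$ be a random team path along allowed transitions, with $\Gamma_0\in\mathcal T_{t_0}$, whose law is determined at time $t_0$. With maxima over its support, put

$$\alpha_S=\max_\gamma\frac{\Pr(\Gamma_S=\gamma_S)}{\prod_{i\in S}uK(\gamma_{i-1},\gamma_i)},\qquad \alpha'_S=\max_\gamma\frac{\Pr(\Gamma_S=\gamma_S,\ \Gamma_k=\gamma_k)}{\prod_{i\in S}uK(\gamma_{i-1},\gamma_i)}.$$

With probability at least $1-4\sum_{S\ne\emptyset}\alpha_S-1/N$, the set $\mathcal T_{t_0+ku}$ contains at least $(4N\sum_S\alpha'_S)^{-1}$ states from the support of $\Gamma_k$, and in particular at least one.

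### A. Size of the Tree

**Theorem IV.5 (Growth law).** Let $\tau>0$ and $t=e^{N\tau}$. Then

$$|\mathcal T_t|\doteq e^{NV(\tau)},\qquad n(t)\doteq e^{N(\tau+V(\tau))}.\tag{5}$$

For a target $A$, w.h.p. $\mathcal T_t$ meets $[A]$ if $\tau>\tau(A)$ and misses $[A]$ if $\tau<\tau(A)$.

Consequently, after $\lfloor e^{N\theta}\rfloor$ iterations the number of nodes is $\doteq e^{N\theta}$ if $0<\theta\le h$. If $\theta>h$, it is $\doteq e^{NV(\tau)}$, where $\tau>0$ is the unique solution of $\tau+V(\tau)=\theta$.

*Proof.* We first produce tree nodes from an admissible trajectory law. We then recover an admissible law from the tree. Finally, we convert time into iterations.

*Step 1: from laws to nodes.* Let $X$ be $\tau_0$-admissible, with $\tau_0<\tau_1<\tau$. Let the robots follow independent copies of $X$, each conditioned on its own class. Condition further on the empirical law of the trajectories being within $N^{-1/3}$ of the law of $X$. This event has probability $1-o(1)$. Call the resulting team path $\Gamma$.

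Uniformly over its support,

$$K(\gamma_{i-1},\gamma_i)=e^{-N\sigma_i+o(N)},\qquad\Pr(\Gamma_S=\gamma_S)\le e^{-NH(X_S)+o(N)}.$$

The second estimate also holds with the endpoint included on both sides. Apply Proposition IV.4 with $t_0=0$ and $u=e^{N\tau_1}$. We have

$$\alpha_S\le e^{-N(\tau_1-\tau_0)+o(N)}\quad(S\ne\emptyset),\qquad\alpha'_S\le e^{-Nv_{\tau_0}(X)+o(N)}.$$

Since $ku\le t$ for large $N$, we get $|\mathcal T_t|\gtrsim e^{Nv_{\tau_0}(X)}$. If $X$ ends in $A$, then $\mathcal T_t$ meets $[A]$ w.h.p. Optimizing over $X$ and $\tau_0$, and using the continuity of $V$, gives $|\mathcal T_t|\gtrsim e^{NV(\tau)}$ and the assertion for $\tau>\tau(A)$.

*Step 2: from nodes to laws.* Let $A\subseteq Q$ and $v\ge0$. Suppose that the event $\mathcal E=\{|\mathcal T_t\cap[A]|\ge e^{Nv}\}$ has probability at least $\rho>0$ for infinitely many $N$. We claim that, for every $\delta>0$, some $(\tau+\delta)$-admissible $X$ ends in $A$ and has $v_{\tau+\delta}(X)\ge v-\delta$.

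On $\mathcal E$, choose $Y$ uniformly in $\mathcal T_t\cap[A]$ and let $\Gamma$ be its ancestry. This path has $|\Gamma|<|\Omega|$ steps, whose edges are distinct and carry marks in $[0,t]$. Fix an integer $M$. One of the events

$$|\Gamma|=0,\quad\dots,\quad|\Gamma|=M,\quad|\Gamma|>M$$

has probability at least $\rho'=\rho/(M+2)$ jointly with $\mathcal E$. Condition on this joint event.

We build a team path $Z$ from $o$ to $Y$ of deterministic length $k$. In the first $M+1$ cases, take $Z=\Gamma$. In the last case, put $k=|\Omega|+|Q|$, choose $U$ independently and uniformly in $\{1,\dots,M\}$, and insert the following detour at $\Gamma_U$:

- Take $k-|\Gamma|-|Q|$ *free* steps of an independent $K$-chain.
- Take exactly $|Q|$ *return* steps back to $\Gamma_U$. Irreducibility and the self-loops make this possible.

The steps of $\Gamma$ itself are called *original*. Because $U$ is uniform, any fixed index is a return step with probability at most $|Q|/M$.

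Fix $S$, and let $\chi_S$ record the kinds of the steps in $S$. For all values $z,y,\chi$,

$$\Pr(Z_S=z,\ Z_k=y,\ \chi_S=\chi)\le\frac{e^{-Nv}}{\rho'}\prod_{i\in S\ \text{original}}tK(z_{i-1},z_i)\prod_{i\in S\ \text{free}}K(z_{i-1},z_i).\tag{6}$$

To see this, condition on the marks, $Y$ and $U$, which determine the kinds. The free steps then agree with $z$ with probability at most the last product, by the Markov property. The event also forces the prescribed original edges to be distinct and marked. Before conditioning, this has probability at most the first product. Given marks in $\mathcal E$, the probability that $Y=y$ is at most $e^{-Nv}$. The conditioning costs a factor of at most $1/\rho'$.

Take expected negative logarithms in (6). The variable $\chi_S$ has entropy at most $|S|\log3$. Every step of $Z$ has $\log(1/K)\le N\log(1/p_{\min})$, and $t\ge1$. Hence the ordinary entropy of $(Z_S,Z_k)$ is at least

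$$Nv+\log\rho'+\sum_{i\in S}\Big[\mathbb E\log\frac1{K(Z_{i-1},Z_i)}-N\tau-\log3-\frac{N|Q|}M\log\frac1{p_{\min}}\Big].$$

Let $X$ be the trajectory in $Z$ of an independently and uniformly chosen robot. The expectation above equals $N\sigma_i$. By subadditivity over robots and concavity within classes, the entropy of $(Z_S,Z_k)$ is at most $NH(X_S,X_k)$. Therefore

$$H(X_S,X_k)+F_\tau(S)\ge v+\frac{\log\rho'}N-|S|\Big(\frac{\log3}N+\frac{|Q|}M\log\frac1{p_{\min}}\Big).$$

Omitting the condition $Z_k=y$ in (6) gives the same inequality with $X_k$ and $v$ deleted. Choose $M$, and then one large $N$, so that both $|\log\rho'|/N$ and the last parenthesis are at most $\delta/2$. The resulting $X$ proves the claim.

With $A=Q$, the claim and continuity give $|\mathcal T_t|\lesssim e^{NV(\tau)}$. With $v=0$, the claim gives the assertion for $\tau<\tau(A)$.

*Step 3: iterations.* The count $n(t)$ is a unit Poisson process evaluated at $\int_0^t|\mathcal T_u|\,du$. This integral lies between $(t/2)|\mathcal T_{t/2}|$ and $t|\mathcal T_t|$, so continuity of $V$ gives the second part of (5).

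By Proposition IV.2, the map $\tau\mapsto\tau+V(\tau)$ is a continuous increasing bijection from $(0,\infty)$ onto $(h,\infty)$. The last assertion for $\theta>h$ follows by monotonicity of the tree. For $\theta\le h$, use Proposition IV.3 with $r\uparrow\theta$ and the fact that an iteration adds at most one node. ∎

### B. Discovery of a Target

**Theorem IV.6 (Discovery exponent).** Every target $A$ satisfies $n_A\gtrsim e^{N\min\{R(A),h\}}$. Moreover:

(i) If $m(A)>0$, then $R(A)\le G(A)<h$ and $n_A\doteq e^{NG(A)}$.

(ii) If $m(A)<0$, then $\tau(A)>0$ and $n_A\doteq e^{N(\tau(A)+V(\tau(A)))}$. This exponent exceeds $h$.

*Proof.* The lower bounds come from counting ancestries. For the upper bound in (i), we launch a schedule from the early tree. Part (ii) is reduced to Theorem IV.5.

*The general bound.* Choose $c$ with $s_c\notin A$. A robot can wait at its start, so

$$K^k(o,[A])\le(1-p_{\min}^k)^{w_cN}.\tag{7}$$

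By (4), w.h.p. no ancestry of bounded length reaches $[A]$ by time $rN$. By (1), lengths $k\ge k_0$ contribute at most $e^{N(r-R(A)+\eta)}$ in expectation. Thus $\mathcal T_{rN}$ misses $[A]$ w.h.p. if $r<R(A)$. Proposition IV.3 gives the bound.

*Upper bound in (i).* The inequalities $R(A)\le G(A)<h$ follow from (2) and from the term $j=0$ of the margin. Take a schedule from $\pi$ into $A$ with positive margin and cost $C$, and let $C<r<h$. Fix a small $\eta$, with $k_0$ as in (1). Constants in $O(\eta)$ below depend only on $P$, the weights and the schedule.

Start a random team path uniformly among the states supplied by Proposition IV.3. Take $k_0$ steps of $K$. Then let the robots independently use the kernels $\nu_i(x,y)/\mu_{i-1}(x)$, for $i=1,\dots,k$. These kernels are defined at all visited states, because $\mu_0=\pi$ has full support. The path ends in $[A]$.

With probability $1-o(1)$, the profiles up to time $k_0$ are within $2\eta$ of $\pi$, and the later empirical flows are within $2\eta$ of the $\nu_i$. Condition on this event, which multiplies probabilities by at most two. The following estimates hold on the retained paths.

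- The initial law is pointwise at most $e^{N(h-r+O(\eta))}\Pi$, and $K$ preserves this bound. Hence a given state at a time before $k_0$ has probability at most $e^{-N(r-O(\eta))}$.
- By (1), the unconditioned law at time $k_0+j$ is at most $e^{\eta N}$ times the product law with marginals $\mu_{j,c}$. Hence a given state at that time has probability at most $e^{-N(H(\mu_j)-O(\eta))}$.
- The ratio of the transition probability to $K$ is one in the first $k_0$ steps. It is $e^{N(D_i+O(\eta))}$ in step $k_0+i$.

Apply Proposition IV.4 with $t_0=rN$ and $u=1$. For nonempty $S$, use the Markov property of the unconditioned path from the start of the first step in $S$. If that step starts before time $k_0$, then $\alpha_S\le e^{N(C-r+O(\eta))}$. If it starts at time $k_0+j$, then

$$\alpha_S\le\exp N\Big(\sum_{i>j}D_i-H(\mu_j)+O(\eta)\Big).$$

Both bounds vanish when $\eta$ is small. So $[A]$ is reached w.h.p. by time $rN+k_0+k$, and Proposition IV.3 yields $n_A\lesssim e^{Nr}$. Let $r\downarrow C$ and $C\to G(A)$.

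*Lower bound in (i).* Let $0<r<G(A)$ and $t=rN$. Fix a schedule from $\pi$ into $A$ with margin $m_0>0$. Choose $\eta\in(0,1)$ so small that $\lambda=4\eta/m_0<1$ and $r+2\eta+\lambda h<G(A)$. Take $M$ from Proposition IV.1.

Prescribe empirical flows $\nu_{j+1},\dots,\nu_M$. Consider sequences of marks at increasing times in $[0,t]$ that form a path with these flows and whose first mark is active. Future marks are independent of the current tree, so the expected number of such sequences is at most

$$t^{M-j}\exp N\Big(\min\{H(\mu_j),r\}-\sum_{i>j}D_i\Big).$$

There are polynomially many choices of flows. Thus, w.h.p., the last $M$ steps of every ancestry of length at least $M$ form a schedule with margin at least $-\eta$ and cost at most $r+\eta$.

Suppose that such a schedule ends in $A$. Proposition IV.1 turns it into one from $\pi$ into $A$, with margin at least $-3\eta$ and cost at most $r+2\eta$. Give it and the fixed schedule the same length by prepending copies of the flow $\pi(x)P(x,y)$. This changes neither costs nor margins.

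Mix the two schedules, with weight $\lambda$ on the fixed one. The margin is concave and the cost is convex. The mixture therefore has margin at least $\eta$ and cost less than $G(A)$, a contradiction.

Shorter ancestries are excluded by (4) and (7). Hence $\mathcal T_{rN}$ misses $[A]$ w.h.p., and $n_A\gtrsim e^{Nr}$. Let $r\uparrow G(A)$.

*Part (ii).* Suppose that $\tau(A)=0$. Given $\eta$, take $M$ from Proposition IV.1 and a $\tau$-admissible $X$ ending in $A$, where $\tau\le\eta/M$ is small.

If $X$ has length at most $M$, then (3) bounds its cost by $M\tau$. But (2) bounds the cost below by $-w_c\log(1-p_{\min}^M)$, which is a contradiction for small $\tau$. So $X$ is longer. By (3), its last $M$ flows have margin at least $-\eta$, and Proposition IV.1 gives $m(A)\ge-3\eta$. Since $\eta$ is arbitrary, $m(A)\ge0$.

Thus $m(A)<0$ implies $\tau(A)>0$. Apply Theorem IV.5 on both sides of $\tau(A)$, and use that $V$ is continuous and at least $h$. ∎

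**Remark IV.7 (The two regimes).** By (2), $m(A)\le h-R(A)$, so (ii) covers every target with $R(A)>h$. The theorem does not determine the exponent when $m(A)=0$, but its general lower bound still applies. For example, unbiased sampling on regular undirected graphs has uniform $\pi_c$. It then needs at least $|\Omega|e^{-o(N)}$ iterations to reach a target with one region per class.

### C. Other Selection Rules

We now allow the node $x$ in Definition II.2 to be chosen by any rule that depends on the past. The *histogram rule* chooses uniformly among the profiles present in the tree, and then uniformly among the nodes with that profile. Let $\beta(A)$ be the infimum of $\max_iD_i$ over schedules that start at the profile of $o$ and end in $A$.

**Theorem IV.8 (Best selection rule).** For every target $A$, every selection rule has $n_A\gtrsim e^{N\beta(A)}$. The histogram rule has $n_A\doteq e^{N\beta(A)}$.

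*Proof.* Let $\theta<\theta'<\beta(A)$. Whichever node is selected, the sampled flow has divergence above $\theta'$ with probability at most $(N+1)^{|Q|^2}e^{-N\theta'}$. W.h.p. this does not happen in the first $e^{N\theta}$ iterations. By the definition of $\beta(A)$, no ancestry then ends in $[A]$.

Conversely, take a schedule from the profile of $o$ into $A$. Round the path law of its Markov chain to multiples of $1/N$, preserving the class weights and adding no new paths. This gives consecutive attainable flows $\nu_i^N\to\nu_i$ that end in $A$.

Once the first marginal of $\nu_i^N$ is present, the histogram rule selects it with probability at least $(N+1)^{-|Q|}$. It then samples $\nu_i^N$ with probability $e^{-ND_i-o(N)}$. Hence $\mathbb E\,n_A\le\sum_ie^{ND_i+o(N)}$, and Markov's inequality finishes the proof. ∎

## V. Case Study: The STyLuS* Kernel

Let each $Q_c$ be a connected undirected graph with a self-loop at every vertex. Fix $p\in(1/2,1)$ and put $\varepsilon=1-p$. Following [2], there are two kinds of class.

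- A *constrained* class has a goal $g_c\in A\cap Q_c$. Let $d(x)$ be the hop distance to $g_c$, and let $f(x)$ be a fixed next vertex on a shortest path, with $f(g_c)=g_c$. The kernel has $P(x,f(x))=p$ and spreads $\varepsilon$ uniformly over the other allowed transitions.
- An *idle* class has $Q_c\subseteq A$, and its kernel is uniform over the allowed transitions.

In a constrained class, balance the stationary flux between the distance levels $j$ and $j+1$. This gives $p\,\pi_c(d=j+1)\le\varepsilon\,\pi_c(d=j)$. Also, every entry of the kernel is at most $p$. Hence

$$1-\frac\varepsilon p\le\pi_c(g_c)\le p,\qquad\pi_c(x)\le\frac\varepsilon p\,\pi_c(g_c)\quad(x\ne g_c).\tag{8}$$

### A. Feasibility

**Theorem V.1 (First feasible plan).** For this kernel and its target $A$, we have $n_A\doteq e^{NR(A)}$. If $w$ is the fraction of constrained robots, then

$$R(A)\le w\log\frac p{2p-1}.$$

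If each constrained class has a single goal region, then also $R(A)\ge w\log(1/p)$.

*Proof.* We exhibit schedules of positive margin whose costs tend to $R(A)$. Within each class, condition the stationary $P$-chain of length $k$ on $X_k\in A$.

Put $\varphi_j(x)=P^{k-j}(x,A)$. The conditioned marginals are $\pi_c(x)\varphi_j(x)/\pi_c(A)$, and the transition probabilities are $P(x,y)\varphi_i(y)/\varphi_{i-1}(x)$. Telescoping gives $\sum_{i>j}D_i=-\mathbb E\log\varphi_j(X_j)$. Therefore

$$H(\mu_j)-\sum_{i>j}D_i=\sum_cw_c\,\mathbb E\Big[\log\frac{\pi_c(A)}{\pi_c(X_j)}\,\Big|\,c\Big].$$

For $j<k$, each expectation is bounded below by a positive constant independent of $j$ and $k$. Indeed, if $|A\cap Q_c|\ge2$, then $\pi_c(A)>\max_x\pi_c(x)$. This is clear for an idle class and follows from (8) for a constrained one. If $A\cap Q_c=\{g_c\}$, then $\Pr(X_j=g_c\mid c)=P^{k-j}(g_c,g_c)\le p$. By (8), the expectation is then at least $\varepsilon\log(p/\varepsilon)$.

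As $k\to\infty$, we have $\mu_0\to\pi$ and the cost tends to $R(A)$. Prepend the flow of Proposition IV.1(a). The new term in the margin differs by $o(1)$ from the old term $j=0$, so the margin stays positive. Thus $m(A)>0$ and $G(A)=R(A)$. Theorem IV.6 and (8) give the result. ∎

For example, take $p=0.9$ and give every robot one goal region. The exponent then lies between $0.105$ and $0.118$ on all connected graphs. Unbiased sampling on regular graphs with $10^4$ vertices has exponent at least $9.2$, by Remark IV.7.

### B. Optimality

For $b\in(0,1]$, let $\kappa(b)\in(1,e]$ solve $\kappa\log\kappa-\kappa+1=b$. In particular, $\kappa(1)=e$.

**Proposition V.2 (Strong bias).** Suppose that all classes are constrained. Let $\varepsilon\to0$ with the graphs fixed, and let $\tau=b\varepsilon+o(\varepsilon)$ with $b\in(0,1]$. Then

$$V(\tau)=(\kappa(b)+o(1))\,\varepsilon\log(1/\varepsilon).$$

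For the next theorem, assume that all classes are constrained, with $A\cap Q_c=\{g_c\}$ and $d(s_c)\ge2$. A move costs $1$ and a wait costs $\omega\in[0,1)$. The cost of a plan is summed over robots and steps. Let $n_{\rm opt}$ be the first iteration at which the tree contains an optimal plan, and put $d^*=\max_cd(s_c)$ and $\ell=\max_{x\in Q}d(x)$.

Let $W_c$ consist of the neighbors of $s_c$ that are closer to $g_c$. Include $s_c$ itself, unless $\omega>0$ and $d(s_c)=d^*$. Define

$$W=\bigcup_cW_c,\qquad b=\frac1\varepsilon\sum_cw_cP(s_c,Q\setminus W),$$

$$\tau_W=-\sum_cw_c\log P(s_c,W),\qquad\tau_p=\log\frac1p.$$

The number $b\in[0,1]$ does not depend on $\varepsilon$. It is the average fraction of first-step deviations that leave $W$.

**Theorem V.3 (Optimal plan).** Under these assumptions, suppose that $b>0$ and $|Q|\ell\varepsilon<p^\ell$. With uniform selection,

$$e^{N(\tau_W+V(\tau_W))}\lesssim n_{\rm opt}\lesssim e^{N(\tau_p+V(\tau_p))}.\tag{9}$$

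As $\varepsilon\to0$, the two exponents are $(\kappa(b)+o(1))\varepsilon\log(1/\varepsilon)$ and $(e+o(1))\varepsilon\log(1/\varepsilon)$. If $b=1$, they coincide exactly. With the histogram rule, $n_{\rm opt}\doteq p^{-N}$.

*Proof.* We first describe the optimal plans. We then bound the time needed to assemble one, and apply Theorem IV.5.

A plan with $k$ steps, in which robot $i$ moves $m_i$ times, costs $\sum_i(\omega k+(1-\omega)m_i)$. Necessarily $k\ge d^*$, and $m_i$ is at least the robot's initial distance. The plan $y_0=o,y_1,\dots,y_{d^*}$ in which every robot follows $f$ attains all these bounds, so it is optimal. In any optimal plan, therefore, every move decreases $d$. If $\omega>0$, robots starting at distance $d^*$ never wait. Hence the first state other than $o$ in an optimal plan lies in $[W]$.

*Upper bound.* Suppose that the transitions $(y_{j-1},y_j)$ are sampled in order, not necessarily in consecutive iterations. We claim that, after the $j$th of these samples, the tree cost of $y_j$ is at most the cost of $y_0,\dots,y_j$.

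For $j=1$, this holds because the root is an available parent when $y_1$ is added. Suppose that it holds for $j$. If $y_{j+1}$ is present at the $j$th sample, rewiring gives it the required cost. Otherwise $y_j$ is an available parent when $y_{j+1}$ is added. Costs never increase, so the claim follows.

In continuous time, waiting for these marks takes a sum of $d^*$ exponential times of mean $p^{-N}$. The upper bound in (9) follows from (5) and continuity.

*Lower bound.* Let $0<\tau<\tau_W$ and $t=e^{N\tau}$, so that $t\le p^{-N}$. We bound the probability that an ancestry ends in $[W]\setminus\{o\}$ by time $t$.

- Length one contributes at most $te^{-N\tau_W}$.
- After $k\ge2$ steps along $f$, a robot is at least two hops from its start. So every robot must deviate at least once, and a length $2\le k<\ell$ contributes at most $t^k(k\varepsilon)^N$.
- After $\ell$ steps along $f$ from any vertex, a robot is at $g_c\notin W$. Summing over the state at which the last $\ell$ steps begin, all remaining lengths contribute at most $|Q|^Nt^\ell(\ell\varepsilon)^N$.

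All these quantities vanish, because $\tau<\tau_W$ and $|Q|\ell\varepsilon<p^\ell$. Thus $n_{\rm opt}>n(t)$ w.h.p. Apply (5) and let $\tau\uparrow\tau_W$.

Since $\tau_W=b\varepsilon+O(\varepsilon^2)$ and $\tau_p=\varepsilon+O(\varepsilon^2)$, Proposition V.2 gives the asymptotics. If $b=1$, then $\tau_W=\tau_p$.

*Histogram rule.* Each $y_j$ is the only team state with its profile. The argument for the upper bound therefore gives

$$\mathbb E\,n_{\rm opt}\le d^*(N+1)^{|Q|}p^{-N}.$$

Conversely, any iteration samples the goal with probability at most $p^N$. ∎

**Remark V.4 (Size of the gap).** We have $b=1$ if waiting has positive cost, all robots start equally far from their goals, and each start has exactly one closer neighbor. If waiting is free and each start has $\Delta\ge2$ other neighbors, exactly one of them closer, then $b=1-1/\Delta$.

The exponent for feasibility is $\varepsilon+O(\varepsilon^2)$. Thus, for $b=1$, optimality takes the number of iterations needed for feasibility raised to the power $(e+o(1))\log(1/\varepsilon)$. Moreover, $d(s_c)\ge2$ implies $\pi_c(g_c)<p$. The histogram rule therefore finds an optimal plan exponentially sooner than uniform selection finds any plan.

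### C. Idle Robots

Idle classes contribute zero to $R(A)$. The next result allows such classes and any $p\in(1/2,1)$.

**Theorem V.5 (Near-optimal plans).** Let moves cost $1$, let waits cost $0$, and let $J^*$ be the optimal cost. Let $B$ consist of the starts and their neighbors, and suppose that $B\ne Q$. Suppose also that some $s_c$ has a neighbor $u\ne s_c$ that is no closer to $A$ than $s_c$ is, as happens in every idle class. Then there is $\eta>0$ such that, with uniform selection, the number of iterations needed for a plan of cost at most $J^*+\eta N$ is $\gtrsim e^{N\min\{h,R(B)\}}$.

*Proof.* Let $0<r<\min\{h,R(B)\}$. Some class has a vertex two hops from its start. Hence $K^k(o,[B])$ is exponentially small for each fixed $k\ge2$. Using (1) for the remaining lengths in (4), we find that w.h.p. every node of $\mathcal T_{rN}\cap[B]$ other than $o$ was first drawn from $o$.

W.h.p. the root emits $O(N)$ samples by this time. By Hoeffding's inequality, each sends at least $w_cP(s_c,u)N/2$ robots to $u$. The first state other than $o$ in any plan belongs to $[B]$, and each robot sent to $u$ pays at least one more than its distance to $A$. Since $J^*$ is the sum of these distances, we may take $\eta=w_cP(s_c,u)/3$. Proposition IV.3 converts time into iterations. ∎

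Suppose that an idle class moves on a regular graph with $\Delta$ other neighbors per vertex. It contributes at least $w_c\log(|Q_c|/(\Delta+1))$ to both $h$ and $R(B)$. The size of the workspace, absent from the bounds of Theorem V.1, thus returns when near-optimal plans are required.

## VI. Conclusion

For reachability tasks with fixed robot classes and self-loops, we determined the exponential growth law of the STyLuS* tree and the discovery exponent of every target with nonzero margin. On undirected graphs, shortest-path bias bounds the exponent for feasibility independently of the workspace. In the settings of Theorem V.3, optimality is exponentially slower under a sufficiently strong bias, and a change of selection rule removes the difference.

The subexponential factors depend on the graphs, so these results do not predict the run times reported in [2]. The boundary case $m(A)=0$, safety constraints, and the interaction between several automaton states are not settled here.

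## Appendix: Proofs of Propositions

### A. Proof of Proposition IV.1

(a) The flow $\pi(x)P(x,y)$ has zero divergence and is positive on all allowed transitions. Moving mass from $(x,x)$ to $(x,y)$ preserves its first marginal and changes the second by a multiple of $\mathbf 1_y-\mathbf 1_x$. By irreducibility, these vectors span all vectors with sum zero on every class. Every $\mu$ near $\pi$ is therefore reached by a perturbation of size $O(\|\mu-\pi\|_1)$. Continuity of $D$ proves the claim.

(b) The cost of the schedule is at most $C=\log|Q|+1$. Take $M=lq+1$, and divide the first $lq$ flows into $q$ blocks of length $l$. Some block, ending at an index $j<M$, has cost at most $C/q$.

Pinsker's inequality gives $\|\mu_i-\mu_{i-1}P\|_1\le\sqrt{2D_i}$. Consequently,

$$\|\mu_j-\mu_{j-l}P^l\|_1\le l\sqrt{2C/q}.$$

By (1), choosing $l$ and then $q$ large makes $\mu_j$ arbitrarily close to $\pi$, uniformly over the schedules. Part (a) and continuity of $H$ give the first assertion. The only new term in the margin is

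$$h-D(\nu')-\sum_{i>j}D_i\ge h-\eta-(H(\mu_j)+\eta)\ge-3\eta.\qquad∎$$

### B. Proof of Proposition IV.2

For a Markov trajectory law, apply the chain rule in increasing time order. It expresses $H(X_S,X_k)$ as the sum of $H(X_j\mid X_i)$ over consecutive elements $i<j$ of the set formed by $0$, $k$ and the endpoints of the steps in $S$. The same holds for $H(X_S)$ without adding $k$. A step $i\in S$ contributes $\sigma_i-D_i$. Hence

$$H(X_S)+F_\tau(S)\ge\sum_{i\in S}(\tau-D_i).\tag{10}$$

In particular, the $P$-chain is $0$-admissible.

(a) Let $X$ be the $P'$-chain of length $k$. There is $\zeta>0$ with $\tau-D_i\ge\zeta$ for all $i$, so $X$ is admissible by (10). If $\zeta|S|\ge H(\pi')$, then (10) gives $H(X_S,X_k)+F_\tau(S)\ge H(\pi')$.

Otherwise $|S|$ is bounded, and the chain-rule expansion contains a gap of length at least $k/(2|S|+1)$. By mixing, this gap contributes an additional $H(\pi')-o(1)$ as $k\to\infty$. Thus $V(\tau)\ge H(\pi')$.

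(b) Monotonicity is immediate. Mix a $\tau$-admissible law, with weight $\lambda\in(0,1)$, and the $P$-chain of the same length. Entropy is concave and $\sigma_i$ is linear. The mixture is therefore $\lambda\tau$-admissible, with value at least $\lambda v_\tau(X)$. So $\lambda V(\tau)\le V(\lambda\tau)\le V(\tau)$, which proves continuity on $(0,\infty)$.

Part (a) with $P'=P$ gives $V(\tau)\ge h$. Given $\eta$, take $M$ from Proposition IV.1 and let $\tau\le\eta/M$. By (3), an admissible law of length at most $M$ has value at most $\eta$. For a longer law, the last $M$ flows have margin at least $-\eta$. Some $j\ge k-M$ then has $H(\mu_j)\le h+\eta$, and (3) bounds the value by $h+2\eta$. ∎

### C. Proof of Proposition IV.3

Put $t=rN$. Start one particle at $o$. Let every particle give birth at rate one, placing each child according to $K$. The initial particle is *live*. Another particle is live if its parent is live and no earlier live particle occupies its state. The live particles have the law of $\mathcal T_t$, and their births are the iterations.

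The total population is a Yule process. Its size divided by $e^t$ converges in law to an exponential variable, so $n(t)\lesssim e^{Nr}$. By Markov's inequality, it remains to show that the expected number of particles that are not live, or whose profile is farther than $\eta$ from $\pi$, is $o(e^t)$.

By the Mecke formula for Poisson processes, this expectation is $e^t$ times the corresponding probability for the last member of a planted line of descent. The line has birth times $t_1<\dots<t_J$ forming a unit Poisson process on $[0,t]$. Its states $z_0=o,z_1,\dots,z_J$ form a $K$-chain. Each member also has ordinary, independent progeny.

Choose $\delta>0$ with $r+2\delta<h$. Take $k_0$ sufficiently large, and in particular so that (1) holds with $\delta$. W.h.p. the line has the following properties:

- $k_0\le J\le N^2$ and $t_{k_0}\le\sqrt N$.
- The states $z_j$ are distinct, since $K^k(x,y)\le p_{\max}^N$ for all $k\ge1$.
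- For $j\ge k_0$, the profile of $z_j$ is within $\eta$ of $\pi$, and $\Pi(z_j)\le e^{-N(h-\delta)}$. This follows from mixing, Hoeffding's inequality and a union bound.

The last member is then live unless, for some $i<j$, an ordinary descendant of the $i$th member occupies $z_j$ before time $t_j$. Given the line, the expected number of such descendants is at most

$$\sum_{k\ge1}\frac{t_j^k}{k!}K^k(z_i,z_j).$$

For $j\le k_0$, this is at most $e^{\sqrt N}p_{\max}^N$. For $j>k_0$, it is at most $k_0t^{k_0}p_{\max}^N+e^{N(r-h+2\delta)}$. Both bounds are exponentially small, and there are at most $N^4$ pairs $(i,j)$. ∎

### D. Proof of Proposition IV.4

Call $\gamma$ *open* if, for each $i$, its $i$th edge has a mark in $(t_0+(i-1)u,\,t_0+iu]$. The endpoint of an open path belongs to $\mathcal T_{t_0+ku}$. Put $q_i(\gamma)=1-e^{-uK(\gamma_{i-1},\gamma_i)}$ and

$$\Xi_y=\sum_{\gamma:\,\gamma_k=y}\Pr(\Gamma=\gamma)\frac{\mathbf 1\{\gamma\text{ open}\}}{\prod_iq_i(\gamma)},\qquad\Xi=\sum_y\Xi_y.$$

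Then $\mathbb E\,\Xi=1$. Different intervals and different edges have independent marks. With $\Gamma'$ an independent copy of $\Gamma$, we obtain

$$\mathbb E\,\Xi^2=\mathbb E\prod_{i:\,\Gamma_{\{i\}}=\Gamma'_{\{i\}}}\frac1{q_i(\Gamma)}=\sum_S\mathbb E\Big[\mathbf 1\{\Gamma_S=\Gamma'_S\}\prod_{i\in S}\Big(\frac1{q_i(\Gamma)}-1\Big)\Big].$$

Since $1/q_i-1\le1/(uK)$, it follows that $\operatorname{Var}\Xi\le\sum_{S\ne\emptyset}\alpha_S$. Requiring also $\Gamma_k=\Gamma'_k$ gives $\mathbb E\sum_y\Xi_y^2\le\sum_S\alpha'_S$.

By the inequalities of Chebyshev and Markov, with the stated probability we have $\Xi\ge1/2$ and $\sum_y\Xi_y^2\le N\sum_S\alpha'_S$. By Cauchy–Schwarz, at least $\Xi^2/\sum_y\Xi_y^2$ of the $\Xi_y$ are positive. ∎

### E. Proof of Proposition V.2

Write $L=\log(1/\varepsilon)$, $\kappa=\kappa(b)$ and $\ell=\max_xd(x)$.

*Lower bound.* Let $1<\kappa'<\kappa$, and let $P'$ be the same kernel with $\kappa'\varepsilon$ in place of $\varepsilon$. Each row has relative entropy $(\kappa'\log\kappa'-\kappa'+1)\varepsilon+O(\varepsilon^2)$, which is less than $\tau$ for small $\varepsilon$. By (8), $1-\pi'_c(g_c)=\kappa'\varepsilon+O(\varepsilon^2)$. Hence $H(\pi')\ge(\kappa'-o(1))\varepsilon L$. Apply Proposition IV.2(a) and let $\kappa'\uparrow\kappa$.

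*Upper bound.* Let $X$ be $\tau$-admissible, of length $k$. If $k<\ell$, then (3) gives $v_\tau(X)\le\ell\tau=O(\varepsilon)$. Assume $k\ge\ell$, and put $u_j=\Pr(d(X_j)>0)$ and $\bar d_j=\mathbb E\,d(X_j)\le\ell u_j$.

The variational inequality for relative entropy states that, for any function $\psi$,

$$D_i\ge\mathbb E\,\psi(X_{i-1},X_i)-\mathbb E\log\sum_yP(X_{i-1},y)e^{\psi(X_{i-1},y)}.\tag{11}$$

Take $\psi(x,y)=\mathbf 1\{y\ne f(x)\}$. Then step $i$ deviates from $f$ with probability at most $D_i+(e-1)\varepsilon$. Since $H(\mu_0)=0$, inequality (3) gives $\sum_{i\le\ell}D_i\le\ell\tau$. A robot that does not deviate is at its goal after $\ell$ steps, so $u_\ell=O(\varepsilon)$.

Next take $\psi(x,y)=a(d(y)-d(x))$, where $a=\log\kappa$. The sum in (11) equals $1+(\kappa-1)\varepsilon$ at a goal. Elsewhere it is at most $p/\kappa+\varepsilon\kappa=:e^{-\gamma}$, and $\gamma\to a>0$. Hence

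$$D_i\ge a(\bar d_i-\bar d_{i-1})+\gamma u_{i-1}-(\kappa-1)\varepsilon.\tag{12}$$

Define

$$E_j=a\bar d_j+\min_{0\le l\le j}\Big[H(\mu_l)+\sum_{l<i\le j}(\tau-D_i)\Big].$$

By (3), $v_\tau(X)\le E_k$. Choosing $l=0$ shows that $E_\ell=O(\varepsilon)$. By (12),

$$E_j\le E_{j-1}+\gamma(u^*-u_{j-1}),\qquad u^*=\frac{\tau+(\kappa-1)\varepsilon}\gamma=(\kappa+o(1))\varepsilon,\tag{13}$$

where we used $b+\kappa-1=\kappa\log\kappa$.

Apply Gibbs' inequality in each class, with weight $1$ at the goal and weight $\varepsilon$ at every other vertex. It gives $H(\mu_j)\le Lu_j+|Q|\varepsilon$, and so $E_j\le(L+a\ell)u_j+|Q|\varepsilon$.

By (13), $E_j$ can exceed $E_{j-1}$ only if $u_{j-1}<u^*$. In that case $E_j\le(L+a\ell+\gamma)u^*+|Q|\varepsilon$. Therefore

$$E_k\le\max\{E_\ell,\ (L+a\ell+\gamma)u^*+|Q|\varepsilon\}=(\kappa+o(1))\varepsilon L,$$

uniformly in $X$ and $k$. ∎
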